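# Choosing Communication Partners in Transition-Independent Decentralized MDPs: A Complexity Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents with independent transitions communicate by broadcast, their joint problem decomposes into local behaviors that run between exchanges of information. This paper determines what happens when the agents can choose their partners. We fix the number of agents and an *architecture*: the family of groups whose members may pay to pool all their knowledge, one group at a time. Each agent observes its own local state, and the horizon is finite and given in unary. We classify exact planning for every architecture. It is NP-complete if any two groups are nested or disjoint. It is NEXP-complete if the architecture contains one of two patterns, called a bridge and a ring. In all other cases it is PSPACE-complete. In particular, if every pair may communicate, planning is NP-complete for two agents, PSPACE-complete for three or four, and NEXP-complete for five or more. We also show that polynomially many local behaviors always suffice for optimality in the first class, and that exponentially many can be necessary in every other architecture. The upper bounds allow arbitrary communication costs. The lower bounds hold when an exchange costs one unit per participant.

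## 1. Introduction

Decentralized Markov decision processes (Dec-MDPs) describe teams whose members act on different information. Optimal finite-horizon planning in this model is NEXP-complete (Bernstein, Givan, Immerman, & Zilberstein, 2002). If the agents have independent transitions and observations, and interact only through the reward, the complexity drops to NP (Becker, Zilberstein, Lesser, & Goldman, 2004). It stays there when two such agents can exchange their observations at a cost (Goldman & Zilberstein, 2004).

Goldman and Zilberstein (2008) built a planning method on this model. Every exchange reveals the global state, and a *decomposition mechanism* then gives each agent an *option*, a local behavior to follow until the next exchange. The method relies on broadcast. Their paper ends by asking how agents can choose communication partners efficiently, so that broadcasting is avoided.

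Partner choice changes the problem because an agent that is left out of an exchange does not know whether it took place. It goes on following a plan made earlier, and the others must remember that plan in order to coordinate with it. There may be no moment at which the team can discard its past.

Earlier work does not say how much this costs. Shen, Becker, and Lesser (2006) relate membership in NP to succinct encodings of interaction histories. Allen and Zilberstein (2009) show that slight relaxations of independence restore NEXP-hardness. Sudhakara, Kartik, Jain, and Nayyar (2021) derive sufficient statistics and a dynamic program for two independent agents with costly exchanges. More recent studies of communication (Al-Husseini, Kochenderfer, & Wray, 2026; Liu, You, & Zhang, 2026) start from partially observable models that are already NEXP-hard without communication.

The closest information structure appears in the synthesis of asynchronous controllers with causal memory, where the question is decidability. That problem is decidable on trees (Genest, Gimbert, Muscholl, & Walukiewicz, 2013) and for four processes (Gimbert, 2017). It is undecidable for six (Gimbert, 2022). Our agents share a clock and a reward that depends on all of them at once, and the boundary falls elsewhere: a line of six agents, which is a tree, is already in our hardest class. We borrow two ideas from that literature and point them out where they are used.

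The contribution of this paper is a complete classification of exact finite-horizon planning, for independent agents that pool their knowledge within any fixed architecture. Hierarchies are exactly the architectures in which a decomposition of polynomial size is always optimal. A single overlap between two groups makes planning PSPACE-hard. Five agents that freely choose partners face a problem as hard as the general Dec-MDP. Between these extremes lies a class of architectures in which optimal policies can be exponentially large, yet planning needs only polynomial space.

Section 2 defines the model and states the classification. Section 3 shows what agents may forget without loss, and treats hierarchies. Section 4 proves the lower bounds for overlapping groups. Section 5 presents the polynomial-space algorithm. Section 6 applies the results to pairwise communication, and Section 7 discusses their scope.

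## 2. The Dec-MDP Model with Partner Choice

An *architecture* $\mathcal G$ on $n\ge2$ agents is a family of subsets of $\{1,\dots,n\}$, called *groups*, each with at least two members.

**Definition 1 (Dec-MDP-Com over $\mathcal G$).** A process over $\mathcal G$ consists of:

- a horizon $T$;
- for each agent $i$, finite sets $S_i$ of local states and $A_i$ of actions, an initial state, and transition probabilities $P_i^t(s_i'\mid s_i,a_i)$ for $t\le T$;
- global rewards $R^t(s_1,\dots,s_n,a_1,\dots,a_n)$;
- a cost $C_g\ge 0$ for each $g\in\mathcal G$.

In cycle $t$ the agents act, the team earns $R^t$, and the local states change independently. Each agent observes its own new state. The groups then take turns in a fixed order. In the turn of $g$, each member privately decides whether to *call*. If anyone calls, $g$ *meets*: the team pays $C_g$ once, and each member learns everything the other members know. Agents outside $g$ observe nothing, and rewards are not observed.

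A policy maps an agent's knowledge to its decisions. Randomization cannot raise the expected total reward, so we consider deterministic policies. The problem $\mathrm{Plan}(\mathcal G)$ asks whether some joint policy reaches a given expected total reward, net of costs. The architecture is fixed, all tables are listed explicitly, and their entries are rationals in binary. For two agents and one group, this is the model of joint exchange studied by Goldman and Zilberstein (2008).

Two sets *overlap*, written $g\bowtie h$, if they intersect and neither contains the other.

**Definition 2 (Laminar Architectures, Bridges and Rings).**

- $\mathcal G$ is *laminar* if no two of its groups overlap.
- A *bridge* consists of groups $h_1\bowtie h_2\bowtie h_3\bowtie h_4\bowtie h_5$ with $(h_1\cup h_2)\cap(h_4\cup h_5)=\emptyset$.
- A *ring* consists of $k\ge5$ groups $h_j$, $j\in\mathbb Z_k$, such that $h_i\cap h_j=\emptyset$ exactly when $i=j\pm1$.

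Nonconsecutive groups of a ring overlap. Indeed, if $h_i\subseteq h_j$, then $h_{j-1}$ and $h_{j+1}$ are both disjoint from $h_i$, which forces $i=j$ because $k\ge5$.

**Theorem 1.** *For every fixed architecture $\mathcal G$, the problem $\mathrm{Plan}(\mathcal G)$ is*

1. *NP-complete if $\mathcal G$ is laminar;*
2. *PSPACE-complete if $\mathcal G$ is not laminar and has neither a bridge nor a ring;*
3. *NEXP-complete if $\mathcal G$ has a bridge or a ring.*

*The lower bounds hold with $C_g=|g|$.*

Membership in NEXP always holds, because a joint policy can be guessed and evaluated in exponential time. The remaining claims are Theorems 3–6.

## 3. Lossless Decomposition Mechanisms

This section extends decomposition mechanisms to every architecture. The principle is that a group may forget whatever is known only to its own members.

### 3.1 Logs and Views

We break the process into *slots* $1,\dots,N$, with $N=O(T)$. Each agent has a *status*, taken from a set of polynomial size.

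- A *private slot* belongs to one agent and always *fires*. The agent chooses an action, and its status changes with probabilities that depend on the slot, the status and the action.
- A *group slot* fires if the status of some member has a raised flag. It changes no status.

After slot $\tau$ the team earns a reward $r_\tau$ that depends on the $n$ statuses.

To put Definition 1 in this form, replace a domain step by two rounds of private slots. In the first, each agent appends its action to its status, and $R^t$ is paid at the end of the round. In the second, the status becomes the new local state. Replace the turn of a group by private slots that set the flags, a group slot at which the cost is charged if a flag is raised, and private slots that clear the flags.

In Sections 3 and 5 we count the singletons as groups, so that every slot has a group. Singletons overlap nothing, so they create no bridge or ring.

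**Definition 3 (Logs, Events and Views).** An *entry* $e$ is a slot together with a *label*, which lists the statuses of the slot's group $g(e)$ after it fires. A *log* is a set of entries with distinct slots. Its order $\le$ is generated by putting $e<f$ whenever $e$ has the earlier slot and $g(e)\cap g(f)\ne\emptyset$. A *prefix* is a downward closed subset. The *past* of $f$ is $\{e:e\le f\}$. An *event* is a log with a greatest entry, its *top*. The *view* of an agent is the past of the last entry involving it, or $\emptyset$ if there is none.

An agent's knowledge is exactly its view in the log of all slots that have fired. We say that $f$ *covers* $e$ if $e<f$ with no entry in between. The two groups then intersect.

**Definition 4 (Erasure and Reduced Logs).** Under *erasure*, when a slot with group $g$ fires, we first delete every entry $e$ such that $g(f)\subseteq g$ for all $f\ge e$. We then append the new entry. A log is *reduced* if $g(e)\not\subseteq g(f)$ whenever $f$ covers $e$.

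**Lemma 1.** *Under erasure the log is always reduced, and each agent can maintain its view of it.*

**Proof.** The deleted set is upward closed, so the survivors form a prefix. Suppose the new entry covers $e$ and $g(e)\subseteq g$. Since $e$ survived, some survivor lies above it, and hence some survivor covers it. That survivor intersects $g$, so it lies between $e$ and the new entry. This is a contradiction.

The view of an agent outside $g$ is the past of a survivor, and it does not change. Now let $e$ be a survivor in the union of the members' views. Some chain of covers starting at $e$ reaches an entry whose group is not inside $g$. The first such entry is $e$ itself or intersects $g$, so it also belongs to the union. The members can therefore carry out the deletion on the union of their views. □

**Definition 5 (Mechanism).** A *mechanism* is a joint policy in which each action depends only on the slot and on the agent's view under erasure.

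Private entries are maximal in a reduced log. A view thus consists of a *base*, which is the past of the agent's last meeting or $\emptyset$, and at most one private entry, which holds its current status. Hence a mechanism assigns to each base and each agent concerned an *option*: a table from slots and statuses to actions.

### 3.2 The Probability of a Log

From now on we identify an entry with its past. A log becomes a set of events, and $\le$ becomes the prefix relation, which makes sense across different logs. An *extension* of a reduced log $b$ is a set $x$ of events, disjoint from $b$, such that $b\cup x$ is a reduced log.

For disjoint sets $x,y$ of events outside $b$, the following are equivalent:

- $x$ and $y$ are extensions of $b$ with no agent in common;
- $x\cup y$ is an extension of $b$, and $x$ and $y$ have no agent in common;
- $x\cup y$ is an extension of $b$, and no event of $x$ is comparable with an event of $y$.

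We call this the *gluing rule*. It holds because entries are directly related exactly when they share an agent, and no chain leads from an extension back into $b$.

Given a log, an agent's *due slot* is the first slot after its last entry that its current status would cause to fire, or $\infty$ if there is none. An agent with no entry has its initial status and last slot $0$. A log is *current at $\tau$* if all its slots are at most $\tau$ and all due slots exceed $\tau$.

Fix a mechanism. Let $f$ be a reduced event whose top has slot $\tau$, group $g$ and label $\lambda$. Let $f^-$ be $f$ without its top. Let $X(f)$ be the set of extensions of $f^-$ that use only agents of $g$ and slots before $\tau$.

For $x\in X(f)$, put $\theta(f,x)=0$ unless the earliest due slot of the members of $g$ in $f^-\cup x$ is $\tau$. In that case, $\theta(f,x)$ is the probability that slot $\tau$ produces $\lambda$ from their statuses in $f^-\cup x$. For a private slot, this probability uses the option at base $f^-$. Define weights by induction on the slot:

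$$w(f)=\sum_{x\in X(f)}w(x)\,\theta(f,x),\qquad w(x)=\prod_{e\in x}w(e).\tag{1}$$

Here $w$ of a single event is its own weight, and $w$ of a log or an extension is the product over its events.

**Lemma 2.** *Under erasure, a reduced log $c$ is the log after slot $\tau$ with probability $\prod_{e\in c}w(e)$ if it is current at $\tau$, and with probability zero otherwise.*

**Proof.** We use induction on $\tau$; the case $\tau=0$ is trivial. If $c$ has no entry at $\tau$, it arises exactly when it was the previous log and no agent was due at $\tau$. The claim follows.

Otherwise let $f$ be its event at $\tau$, with group $g$, and let $c'=c\setminus\{f\}$. The set erased at $\tau$ is an extension of $c'$ that uses only agents of $g$ and earlier slots. No member of $g$ occurs in $c'\setminus f^-$, so by the gluing rule these extensions are precisely the elements of $X(f)$.

Conversely, from $c'\cup x$ with $x\in X(f)$, the slot erases $x$ and nothing more. If it erased more, some maximal entry of $c'$ would have its group inside $g$. Then $f$ would cover that entry, and $c$ would not be reduced.

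The agents outside $g$ have the same due slots in $c'\cup x$ and in $c$, and none of them can be due at $\tau$. The condition on the members of $g$ is part of $\theta$. So the probability is $\sum_x w(c')w(x)\theta(f,x)=w(c')w(f)$ if $c$ is current at $\tau$, and zero otherwise. □

### 3.3 Optimality of Mechanisms

The next proof replaces a forgotten history by the best history that could have been forgotten. It is a quantitative relative of the shortcuts of Gimbert (2017).

**Theorem 2.** *In every Dec-MDP-Com over any architecture, some mechanism is optimal among all joint policies.*

**Proof.** In *process $j$*, erasure is applied only at slots up to $j$, and a policy is any function of slots and views. Process $0$ is the original problem, and the policies of process $N$ are the mechanisms. By Lemma 1, mechanisms can be executed in the original problem. It therefore suffices to turn a policy $\pi$ of process $j-1$ into a policy of process $j$ that is no worse.

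Suppose slot $j$ fires. Where process $j$ has a log $c$ with event $f$ at slot $j$, process $j-1$ has a log $c+x$, in which the entries of some $x\in X(f)$ are retained. Let $J(c+x)$ be the expected reward of $\pi$ from that point on. By the proof of Lemma 2, these continuations contribute

$$\sum_f\sum_{x\in X(f)}w(x)\theta(f,x)\,Q(f,x),\qquad Q(f,x)=\sum_{c}w(c\setminus\{f\})\,J(c+x),$$

where $c$ ranges over the reduced logs that contain $f$ and are current at $j$. For each $f$ with $w(f)>0$, let $x_f$ maximize $Q(f,x)$ among the $x$ with $w(x)\theta(f,x)>0$.

Define the new policy as follows. An agent whose view contains an event $f$ at slot $j$ inserts the entries of $x_f$ and applies $\pi$. Any other agent applies $\pi$ directly.

No erasure takes place after slot $j$. The groups in $x_f$ lie inside $g(f)$, so inserting $x_f$ does not alter the order on the other entries or any current status. Moreover, an agent sees the inserted entries exactly when it sees the entry at slot $j$. The new policy therefore continues from $c$ just as $\pi$ continues from $c+x_f$.

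Each $Q(f,x)$ above is thus replaced by $Q(f,x_f)$. Earlier rewards, and runs in which slot $j$ does not fire, are unchanged. □

We record a fact that is used twice.

**(F)** If $f$ covers $e$ and $g(f)\subseteq g(e)$, then $f$ covers no other entry.

Indeed, a second covered entry would intersect $g(e)$ and so be comparable with $e$.

**Theorem 3.** *For a fixed laminar architecture, some optimal mechanism has polynomial size, and its meetings transmit only current statuses. Moreover, $\mathrm{Plan}(\mathcal G)$ is NP-complete, even with $C_g=|g|$.*

**Proof.** In a reduced log, every cover now passes to a strictly smaller group. By (F), a reduced event is a chain of at most $n$ entries. There are thus polynomially many reduced events. There are also polynomially many reduced logs, since a log is the union of $n$ views. When $g$ meets, every surviving entry that intersects $g$ has a group that contains $g$. All members already know these entries, so only the new label has to be exchanged.

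An optimal mechanism can therefore be guessed and then evaluated as a Markov chain of polynomial size.

Hardness holds already for one joint decision (Papadimitriou & Tsitsiklis, 1986). Let two agents draw independent uniform vertices of a graph, and let each name one of three colors. Give reward $-1$ if equal vertices get different colors or adjacent vertices get equal colors, and $0$ otherwise. Meetings have positive cost, so value $0$ is attainable exactly when the graph is 3-colorable. □

With broadcast alone, a base records only the time of the last meeting and the statuses at that time. We then recover mechanisms of the form proposed by Goldman and Zilberstein (2008). For two agents this agrees with the sufficient statistics of Sudhakara et al. (2021).

## 4. Lower Bounds for Overlapping Groups

We now show that a reward function can force the agents to remember their reduced views in full. It can also impose arbitrary constraints on what they associate with those views.

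### 4.1 The Annotation Problem

**Definition 6 (Annotation Problem).** An instance of $\mathrm{Ann}(\mathcal G)$ is a sequence $g_1,\dots,g_M$ of groups, each of size at least two, and a Boolean circuit $\Phi$. Consider all logs on slots $1,\dots,M$ in which slot $t$ has group $g_t$ and labels lie in $\{0,1\}^2$. An *annotation* $\alpha$ assigns four bits to every reduced event. It is *valid* if $\Phi$ accepts every reduced event $f$, presented together with the values $\alpha(e)$ for $e\le f$. The question is whether a valid annotation exists.

**Lemma 3.** *If $n\ge3$, then $\mathrm{Ann}(\mathcal G)$ reduces in polynomial time to $\mathrm{Plan}(\mathcal G)$ with $C_g=|g|$.*

The agents will recite their views, much as they recite tile positions in Bernstein et al. (2002). Truthfulness spreads along a chain of indistinguishable runs, as in Rubinstein (1989). The secret clause is a standard two-prover device (Fortnow, Rompel, & Sipser, 1994).

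**Proof.** *Signals.* In cycle $t\le M$, the transition of a fixed member $i_t\in g_t$ draws a signal $\xi_t$. The signal is $\bot$ with probability $1-1/n$, and it is each of the four labels with probability $1/(4n)$. In cycle $t+1$, every member of $g_t$ is required to name $\xi_t$ by its action. An agent's local state records the indices of the last two labels it has named (initially $0$) and the value of the last one. An agent is *active* if it has named a label.

*Recitation.* In cycle $M+1$, each agent privately draws a uniform clause of a CNF formula $\Psi$. It then recites a string, one bit per cycle. The string consists of $M$ blocks followed by auxiliary bits. Block $t$ holds a presence bit, a label, an annotation, and a pointer in $\{0,\dots,t-1\}$ for each member of $g_t$. The pointer is meant to give that member's previous entry.

Using the auxiliary bits as gate values, $\Psi$ expresses three conditions. Some block is present. The present blocks are exactly those reachable by pointers from the last present block. If they describe a reduced event, then $\Phi$ accepts it with their annotations.

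The following are required of the active agents.

- (a) An agent's string satisfies its clause.
- (b) Its last present block has the index and value of the last label it named. Its own pointer in that block is the index of the label it named before.
- (c) Two agents that both mark a block present recite it identically.
- (d) Two agents with the same last index recite identical strings.

Let the local state also store the clause, whether it is satisfied so far, and the presence bit of the current block. The state sets have polynomial size, and the reward function can detect every violation.

Put $B=\sum_t|g_t|/n$. Every possible run has probability at least $p=(4n)^{-M}|\Psi|^{-n}$, where $|\Psi|$ is the number of clauses. A violation earns $-(B+1)/p$, all other rewards are $0$, and the threshold is $-B$.

*Completeness.* Let $\alpha$ be valid, and extend it by zeros to events that are not reduced. Agent $i_t$ calls $g_t$ exactly when $\xi_t\ne\bot$. Each active agent recites its true view, annotated by $\alpha$, with zeros in the absent blocks and the correct gate values. Nothing is violated, and the expected cost is $B$.

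*The meetings are forced.* A policy that reaches $-B$ never commits a violation. Condition on any history up to the draw of $\xi_t$. If a meeting follows $\xi_t=\bot$ in this cycle, the expected cost of the cycle is at least $2(1-1/n)>1\ge|g_t|/n$.

Suppose instead that no meeting follows $\bot$, and let $\xi_t$ be a label. An agent other than $i_t$ behaves as it does under $\bot$ until it attends a meeting. So the first meeting contains $i_t$, and every member of $g_t$ must attend a meeting. The cost is at least $|g_t|$. Equality requires that no outsider attends and that nobody attends twice. A second meeting would then have no caller, so the only meeting is $g_t$.

Every cycle $t\le M$ thus costs at least $|g_t|/n$ in expectation, and the threshold forces equality throughout. Hence $g_t$ meets exactly when $\xi_t\ne\bot$, and there are no other meetings. Every log occurs with positive probability. An agent's knowledge consists of its view and its clause.

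*The recitation is truthful.* Consider the runs whose log is a reduced event $f$. At least two agents have view $f$. By (d), their strings agree for every pair of clauses. So they recite a single string $z(f)$, independent of the clause, and by (a) it satisfies all of $\Psi$. They recite the same string in every other run in which their view is $f$. Let $\alpha(f)$ be the annotation in its last present block.

We claim, by induction on $f$, that $z(f)$ lists exactly the entries of $f$, with true labels, true pointers and the annotations $\alpha$. The last block is correct by (b), applied to every member of $g(f)$.

Let $e$ be covered by the top of $f$. A pointer of the last block leads to $e$, so the block of $e$ is present in $z(f)$. Since $f$ is reduced, some agent lies in $g(e)\setminus g(f)$. In these runs that agent has view $e$ and recites $z(e)$. By (c), the two strings agree on the block of $e$. Following pointers, they agree on all blocks in the past of $e$, and these are correct by induction.

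Every entry of $f^-$ lies in the past of such an $e$. No other block is reachable, so no other block is present. This proves the claim. Since $z(f)$ satisfies $\Psi$, the annotation $\alpha$ is valid. □

### 4.2 A Single Overlap

A policy *uses $q$ options* if each agent, from one of its meetings to the next or to the horizon, follows one of $q$ fixed tables from times and local states to decisions.

**Theorem 4.** *If $\mathcal G$ is not laminar, then $\mathrm{Plan}(\mathcal G)$ is PSPACE-hard with $C_g=|g|$. There are also instances of size polynomial in $M$ in which every optimal policy uses at least $4^M/\mathrm{poly}(M)$ options.*

**Proof.** An overlap requires $n\ge3$, so Lemma 3 applies. Let $g_1,\dots,g_M$ alternate between two overlapping groups. A log that contains all $M$ slots is a reduced chain, and its $t$-th event is determined by the first $t$ labels.

Take a formula $\forall u_1\exists v_1\cdots\forall u_M\exists v_M\,\varphi$. On each such chain, let $\Phi$ evaluate $\varphi$, reading $u_t$ from the $t$-th label and $v_t$ from the $t$-th annotation. Let it accept all other events. A valid annotation exists exactly when the existential player has a winning strategy.

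For the second claim, let $\Phi$ accept everything. The optimal value in Lemma 3 is then $-B$. Under any optimal policy, a member $i$ of $g_M$ recites $4^M$ different strings after the $4^M$ full chains. Its option and its local state at the last meeting determine the string. Hence $q|S_i|\ge4^M$. □

### 4.3 Bridges and Rings

In a bridge, two overlapping pairs produce long histories independently, and the middle group compares them. This resembles the two pools of three processes in Gimbert (2022). A ring need not contain two such pairs. Instead, we show that in a ring a long history can be transformed into a completely different one, one entry at a time, without ever becoming short.

Fix a ring $(h_j)_{j\in\mathbb Z_k}$. Use slots $(\ell,j)$ in lexicographic order, where $(\ell,j)$ has group $h_j$ and lies in *layer* $\ell$.

**Definition 7 (Stack).** A *stack of height $d$* is a set of slots whose layers $W_1,\dots,W_d\subseteq\mathbb Z_k$ satisfy two conditions. Each layer is one index or two consecutive indices. For $\ell<d$, each $j\in W_{\ell+1}$ lies outside $W_\ell$, and $h_j\bowtie h_i$ for some $i\in W_\ell$. Two stacks of the same height are *adjacent* if one is obtained from the other by deleting a maximal slot.

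In a stack, the past of a slot meets every lower layer. With any labels, a stack is a reduced log. Indeed, distinct ring groups that intersect must overlap, and two slots with the same group are separated by an overlapping slot in the layer just below the later one.

**Lemma 4.** *For every $d$, the stacks of height $d$ are connected under adjacency.*

**Proof.** The stacks of height $1$ are the vertices and edges of the cycle $\mathbb Z_k$, so they are connected.

Assume the claim for $d$. The indices allowed above a top layer $\{i\}$ are $\mathbb Z_k\setminus\{i-1,i,i+1\}$. Those allowed above $\{i,i+1\}$ are $\mathbb Z_k\setminus\{i,i+1\}$. Both sets are nonempty arcs. The one-layer continuations of a given stack are therefore connected to one another.

It remains to join the continuations of adjacent stacks $W$ and $W'=W\cup\{(\ell,a)\}$. Since $(\ell,a)$ is maximal and each layer consists of disjoint groups, every group in the top layer of $W$ is disjoint from $h_a$. That layer is thus $\{a+1\}$ or $\{a-1\}$, say the former. Add the slot $(d+1,a-1)$ to both stacks. The results are stacks, because $h_{a-1}\bowtie h_{a+1}$. They are adjacent, because $h_{a-1}\cap h_a=\emptyset$ keeps $(\ell,a)$ maximal. □

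**Theorem 5.** *If $\mathcal G$ has a bridge or a ring, then $\mathrm{Plan}(\mathcal G)$ is NEXP-hard with $C_g=|g|$.*

**Proof.** It is NEXP-complete to decide 3-colorability of a graph on $\{0,1\}^m$ whose adjacency relation is given by a circuit (Papadimitriou & Yannakakis, 1986). Call two colors *legal for $(u,v)$* if they are equal when $u=v$ and different when $u$ and $v$ are adjacent. The graph is 3-colorable exactly when there are maps $\gamma_1,\gamma_2$ such that $\gamma_1(u),\gamma_2(v)$ are legal for all $(u,v)$. We reduce this question to $\mathrm{Ann}(\mathcal G)$, reading an annotation as a pair of colors.

*Bridge.* Take $m$ slots that alternate between $h_1$ and $h_2$ and end with $h_2$. Follow them by $m$ slots that alternate between $h_5$ and $h_4$ and end with $h_4$. Finish with one slot of $h_3$.

A log containing all these slots is a reduced event, made of two unrelated chains below its top. The first bits of their labels spell words $u$ and $v$. When all second bits are $0$, let $\Phi$ require that the first colors at the ends of the two chains be legal for $(u,v)$. Let it accept all other events. One color depends only on $u$ and the other only on $v$, as required.

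*Ring.* Take the slots in layers $1,\dots,m+1$. An event with top in layer $m$ *spells $u$ on track $r\in\{1,2\}$* if it meets all $m$ layers and bit $r$ of every label in layer $\ell$ equals $u_\ell$. On a reduced event $f$, let $\Phi$ require the following.

- (i) If $f$ spells $u$ on track 1 and $v$ on track 2, its two colors are legal for $(u,v)$.
- (ii) If two events below $f$ spell the same word on track $r$, they have the same $r$-th color.

Given $\gamma_1$ and $\gamma_2$, let every event that spells $u$ on track $r$ have $r$-th color $\gamma_r(u)$. This annotation is valid.

Conversely, let $\alpha$ be valid and fix $v$. Consider labeled stacks of height $m$ whose second bits equal $v_\ell$ throughout layer $\ell$. Their top-layer events spell $v$ on track 2. If there are two such events, with indices $j$ and $j+1$, then adding $(m+1,j+3)$ creates a reduced event above both. By (ii) they have the same second color. Call it the color of the stack.

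Adjacent stacks that agree on their common labels share a top-layer event, so they have the same color. By Lemma 4, we can walk from any such stack to the chain with layers $0,2,0,2,\dots$, and from there to the chain $2,0,2,0,\dots$. Whenever a slot is added in layer $\ell$, give it the label $(0,v_\ell)$. The two chains have no slot in common, so at the end all first bits are $0$.

The final labeled stack depends only on $v$. The color of the initial stack is therefore a function $\gamma_2(v)$. By symmetry, the first color is a function $\gamma_1(u)$. Condition (i), applied to the chain $0,2,0,2,\dots$ with labels $(u_\ell,v_\ell)$, shows that these colors are legal for $(u,v)$. □

## 5. A Polynomial-Space Algorithm

Throughout this section, $\mathcal G$ has no bridge and no ring, and $\kappa$ is the number of its groups, including singletons. By Theorem 4, an optimal mechanism may be too large to store. We arrange the reduced events in a tree and guess the mechanism while traversing that tree.

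### 5.1 Ranking the Groups

The first lemma adapts the theorem that chordal graphs have simplicial vertices (Dirac, 1961). The guiding analogy is that a graph product of finite groups is virtually free, and hence tree-like, exactly when its commutation graph is chordal (Lohrey & Sénizergues, 2007). Neither result is used in the proofs.

**Lemma 5.** *Every nonempty $\mathcal H\subseteq\mathcal G$ contains a group $x$ with the following property. If $y,y'\in\mathcal H$ overlap and are disjoint from $x$, then some group $z\bowtie x$ is disjoint from $y\cup y'$.*

**Proof.** We use induction on $|\mathcal H|$. If no two members overlap, any $x$ will do. Otherwise, let $z_0$ be minimal under inclusion among the members that overlap another member.

Call two groups *neighbors* if they are disjoint. For $\mathcal A\subseteq\mathcal H$, let $O(\mathcal A)$ be the set of members of $\mathcal H$ that overlap every member of $\mathcal A$. Choose a maximal $\mathcal A\ni z_0$ that is connected under the neighbor relation and has $O(\mathcal A)\ne\emptyset$. Since $z_0\notin O(\mathcal A)$, induction gives a suitable $x$ for $O(\mathcal A)$. We show that it is suitable for $\mathcal H$.

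Let $y\bowtie y'$ be members of $\mathcal H$ disjoint from $x$. Neither lies in $\mathcal A$. If both lie in $O(\mathcal A)$ we are done, so suppose that $y$ fails to overlap some $z\in\mathcal A$.

We claim that $y$ has a neighbor in $\mathcal A$. It cannot contain $z$, which intersects $x$. If it is disjoint from $z$, the claim holds. If $y\subsetneq z$, then $z\ne z_0$ by minimality. So $z$ has a neighbor in $\mathcal A$, and that group is a neighbor of $y$ too.

By maximality, $O(\mathcal A\cup\{y\})$ is empty, so $y'\notin O(\mathcal A)$. The same argument gives $y'$ a neighbor in $\mathcal A$. Take a shortest path of neighbors $y,z_1,\dots,z_q,y'$ with all $z_i\in\mathcal A$. If $q\ge2$, then $x,y,z_1,\dots,z_q,y'$ is a ring. Hence $q=1$, and $z_1$ is the required group. □

**Lemma 6.** *Suppose $a\bowtie a'$, $b\bowtie b'$ and $(a\cup a')\cap(b\cup b')=\emptyset$. In a reduced event, every entry with group $a$ is comparable with every entry with group $b$.*

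**Proof.** A *cluster* is a family of at least two groups that is connected under $\bowtie$. A group $g$ that overlaps the union of a cluster overlaps one of its members. Otherwise every member that intersects $g$ would lie inside $g$, and by connectivity all members would.

Choose clusters containing $\{a,a'\}$ and $\{b,b'\}$ whose unions $K$ and $K'$ are disjoint, with $|K|+|K'|$ as large as possible. Let $g\bowtie K$. By maximality, $g$ intersects $K'$. It cannot overlap $K'$, because it would then be the middle of a bridge. So $g\supseteq K'$. Likewise, every group that overlaps $K'$ contains $K$.

Suppose that entries $e,e'$ with groups $a,b$ are incomparable. Call $f$ an *exit* if $f>e$ and $g(f)\not\subseteq K$, or if $f>e'$ and $g(f)\not\subseteq K'$. The top is an exit. Let $f$ be the exit with the earliest slot, and assume by symmetry that it is of the first kind.

Then $f$ covers some $u\ge e$ with $g(u)\subseteq K$. The group $g(f)$ intersects $g(u)$ and, by reducedness, does not contain it. So $g(f)\bowtie K$, and therefore $g(f)\supseteq K'$. In particular $f$ is comparable with $e'$, and $f>e'$ because $e\not\le e'$. Now $f$ covers some $u'\ge e'$ with $g(u')\subseteq K'\subseteq g(f)$. This contradicts reducedness. □

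Apply Lemma 5 repeatedly, each time removing the group it provides. *Rank* the groups $1,\dots,\kappa$ in order of removal, and let $\operatorname{rk}e$ be the rank of $g(e)$. Incomparable entries have disjoint groups, so the two lemmas give:

**(R)** If, in a reduced event, $e$ is incomparable with two entries $u,u'$ whose groups overlap, then $\min(\operatorname{rk}u,\operatorname{rk}u')<\operatorname{rk}e$.

Indeed, otherwise Lemma 5 gives a group $z\bowtie g(e)$ disjoint from $g(u)\cup g(u')$, and Lemma 6 makes $e$ and $u$ comparable.

### 5.2 The Tree of Events

In a reduced log, a cover passes either to an overlapping group or to a strictly smaller one. Call $f$ *inner* if it covers an entry with a strictly larger group, and *outer* otherwise. By (F), an inner entry covers just one entry. Descending along these covers leads to an outer entry $r(f)$, the *origin* of $f$. For outer $f$, put $r(f)=f$.

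The *depth* of $f$ is one plus the largest number of overlapping covers on a chain of covers ending at $f$. The definitions give the following facts.

- An entry has the same depth as its origin.
- An outer entry is strictly deeper than everything below it.
- Comparable entries of equal depth have the same origin.
- Distinct entries with the same group have different depths.

For outer $f$ of depth $d>1$, let $\operatorname{lead}(f)$ be the entry of least rank among those of depth $d-1$ below $f$. The *parent* of $f$ is $p(f)=r(\operatorname{lead}(f))$. Outer events of depth $1$ have parent $\emptyset$, and we put $p(\emptyset)=\emptyset$. This defines a tree of height at most $N$ on the outer reduced events, with root $\emptyset$. The *owner* of a reduced event $f$ is the node $p^\kappa(r(f))$.

**Lemma 7.** *If $e\le f$, the owner of $e$ is the owner of $f$ or one of its ancestors.*

**Proof.** Let $v,v'$ be outer entries of equal depth $d>1$ in one reduced event, with $p(v)\ne p(v')$. We first show that

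$$\min(\operatorname{rk}v,\operatorname{rk}v')<\min(\operatorname{rk}p(v),\operatorname{rk}p(v')).\tag{2}$$

Their leads $l,l'$ have equal depth and different origins, so they are incomparable. Say $\operatorname{rk}l<\operatorname{rk}l'$. By the choice of $l'$, the entry $l$ is not below $v'$. It is also shallower than $v'$, so the two are incomparable.

Let $u$ be maximal among the entries of depth $d-1$ with $l'\le u<v'$. Since $v'$ is outer, it covers $u$, and their groups overlap. The entry $u$ has the same origin as $l'$, so it too is incomparable with $l$. Also $\operatorname{rk}u\ge\operatorname{rk}l'>\operatorname{rk}l$.

Now (R) gives $\operatorname{rk}v'<\operatorname{rk}l$. By the choice of the leads, $\operatorname{rk}l\le\operatorname{rk}p(v)$ and $\operatorname{rk}l'\le\operatorname{rk}p(v')$. This proves (2).

There are only $\kappa$ ranks, so (2) cannot apply $\kappa$ times in succession. Hence $p^\kappa(v)=p^\kappa(v')$ for any two outer entries of equal depth in one reduced event. Apply this to $r(e)$ and the ancestor of $r(f)$ that has the same depth as $e$. □

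**Lemma 8.** *Each node has polynomially many children and owns polynomially many events. Both lists can be computed in polynomial time.*

**Proof.** We show that an outer event $f$ of depth $d$ has at most $4\kappa$ entries outside $p(f)$. These entries form an upward closed set $Y$.

Suppose $v'$ covers $v\in Y$, their groups overlap, and $v'$ has depth at most $d-3$. The entry $p(f)$ covers some $u$ of depth $d-2$, with overlapping groups. Neither $v$ nor $v'$ is below $u$ or $p(f)$, because both lie in $Y$. Neither is above them, by depth. The two overlapping pairs therefore have disjoint unions, which contradicts Lemma 6.

So overlapping covers inside $Y$ end at depth $d-2$, $d-1$ or $d$, and a chain contains at most three of them. Successive entries with the same group are separated by such a cover. Each group thus occurs at most four times in $Y$.

An event has fewer than $n$ entries outside its origin, and hence at most $4\kappa^2+n$ outside its owner. Both lists are found by trying all sets of this many additional entries. □

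### 5.3 The Sweep Algorithm

Traverse the tree depth first. On reaching a node, let the events it owns *enter* a window one at a time, in order of increasing size. On finishing the node, let them *leave* in reverse order. At each moment, let $\mathcal Z$ be the window, $\mathcal L$ the events that have left, and $\mathcal R$ those that have not yet entered.

By Lemma 8, $\mathcal Z$ has polynomial size. It therefore contains polynomially many logs, each being a union of $n$ views. By Lemma 7, if $e\le f$ then $e$ is in the window whenever $f$ is. This has two consequences:

- $\mathcal Z$ is downward closed.
- No event of $\mathcal L$ is comparable with an event of $\mathcal R$.

One difficulty remains. Equation (1) and the expected reward involve events in distant branches of the tree. We summarize those events by generating functions, in the spirit of heaps of pieces (Viennot, 1986).

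The *signature* of an extension $x$ lists, for each agent that occurs in $x$, the slot of its last entry and its status there. There are polynomially many signatures. Let $[x]$ be the unit vector indexed by the signature of $x$. Define two bilinear products on such vectors. The product $\circ$ merges two signatures, and the second takes precedence on shared agents. The product $*$ merges them if they share no agent, and is zero otherwise.

For a set $\mathcal E$ of events and a reduced log $b$, put

$$F_{\mathcal E}(b)=\sum_{x\subseteq\mathcal E\text{ an extension of }b}w(x)\,[x].$$

Write $F(b)$ when $\mathcal E$ is the set of all reduced events.

**Lemma 9.** *The following hold for an arbitrary assignment $w$ of numbers to events. Consider two consecutive windows, $\mathcal Z$ and $\mathcal Z\cup\{e\}$, in either order. Let $\mathcal E$ be $\mathcal L$ or $\mathcal R$, taken at the moment when $e$ is in the window.*

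*(A) Suppose that $e$ lies on the side of $\mathcal E$ at the other moment. Then for every log $b\subseteq\mathcal Z$,*

$$F_{\mathcal E\cup\{e\}}(b)=F_{\mathcal E}(b)+w(e)\,[\{e\}]\circ F_{\mathcal E}(b\cup\{e\}),$$

*where the last term is omitted unless $\{e\}$ is an extension of $b$.*

*(B) Suppose that $e$ lies on the opposite side. Then for every log $b\subseteq\mathcal Z\cup\{e\}$ containing $e$, the vector $F_{\mathcal E}(b)$ is obtained from $F_{\mathcal E}(b\setminus\{e\})$ by zeroing all signatures that involve an agent of $g(e)$.*

*(C) At any moment, for every log $b$ inside the current window,*

$$F(b)=\sum_{y}w(y)\,[y]\circ\big(F_{\mathcal L}(b\cup y)*F_{\mathcal R}(b\cup y)\big),$$

*where $y$ ranges over the extensions of $b$ inside the window.*

**Proof.** For (A), let $x\subseteq\mathcal E\cup\{e\}$ be an extension of $b$ that contains $e$. The events strictly below $e$ lie in $\mathcal Z$, so they lie in $b$. Thus $b\cup\{e\}$ is a log, and $x\setminus\{e\}$ is an extension of it within $\mathcal E$. This correspondence is a bijection, and $[x]=[\{e\}]\circ[x\setminus\{e\}]$.

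For (B), the event $e$ is maximal in $b$, because $\mathcal Z$ is downward closed. It is also incomparable with every event of $\mathcal E$. By the gluing rule, the extensions of $b$ within $\mathcal E$ are those of $b\setminus\{e\}$ that avoid $g(e)$.

For (C), split an extension of $b$ into its part $y$ in the window, its part in $\mathcal L$ and its part in $\mathcal R$. The window is downward closed, so $b\cup y$ is a log. The other two parts are mutually incomparable. By the gluing rule, they range over all pairs of extensions of $b\cup y$, within $\mathcal L$ and $\mathcal R$ respectively, that share no agent. □

Rules (A) and (B) determine the table $F_{\mathcal L}$ from its value one step earlier. They determine $F_{\mathcal R}$ from its value one step later. Entries that neither rule mentions are unchanged. The algorithm in Figure 1 therefore computes the first table and guesses the second.

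> **1. Initialization.** Start with an empty window and $F_{\mathcal L}(\emptyset)=[\emptyset]$. Guess $F_{\mathcal R}(\emptyset)$ and the options at base $\emptyset$.
>
> **2. Sweep.** For each step of the traversal, in which an event $e$ enters or leaves:
>
> - a. If $e$ enters, guess $w(e)$. If its top is a meeting, also guess the options at base $e$.
> - b. Compute $F_{\mathcal L}$ on the logs of the new window by (A) and (B).
> - c. Guess $F_{\mathcal R}$ on these logs. Reject unless (A) and (B) give back the previous $F_{\mathcal R}$.
> - d. If $e$ has entered, compute $F(e^-)$ by (C), and reject unless Equation (1) holds for $e$. If $e$ has left, discard its weight and options.
>
> **3. Final test.** Reject unless $F_{\mathcal R}(\emptyset)=[\emptyset]$. From $F_{\mathcal L}(\emptyset)$ compute
> $$V=\sum_\tau\ \sum_{c\text{ reduced and current at }\tau}\Big(\prod_{e\in c}w(e)\Big)\,r_\tau(\text{statuses in }c).$$
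> Accept if $V$ reaches the threshold.

*Figure 1: The sweep algorithm. Any branch whose numbers exceed a fixed polynomial length is rejected.*

### 5.4 Correctness of the Algorithm and Its Complexity

**Theorem 6.** *If the fixed architecture $\mathcal G$ has no bridge and no ring, then $\mathrm{Plan}(\mathcal G)$ is in PSPACE.*

**Proof.** The tests can be carried out from the stored data. For an extension $x$ of $e^-$, the signature of $x$ determines whether $x\in X(e)$. Together with $e$ it also determines $\theta(e,x)$, given the option at base $e^-$ when the top of $e$ is private. That base is in the window or is empty, so its option is available. The right side of (1) is thus a known linear function of $F(e^-)$. Likewise, the signature of a log determines its statuses and the slots at which it is current. So $V$ is a linear function of $F(\emptyset)$, which equals $F_{\mathcal L}(\emptyset)$ at the end.

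*Soundness.* Each event enters once, so an accepting branch defines one mechanism and one function $w$. By forward induction, all tables $F_{\mathcal L}$ are correct for this $w$. By backward induction from the final test, so are all tables $F_{\mathcal R}$. Step 2d then shows that $w$ satisfies (1). That recursion has a unique solution, so $w$ gives the true weights of the mechanism. By Lemma 2, $V$ is its value.

*Completeness.* Guess an optimal mechanism, which exists by Theorem 2, together with its true weights and tables. We must check that these numbers have polynomial length.

Let $D$ be a common denominator of the transition probabilities, and let $H$ be the number of logs. Both have polynomially many bits. For an event $f$ at slot $\tau$, put

$$\rho(f)=\sum_{i\in g(f)}(\tau-\tau_i)\le nN,$$

where $\tau_i$ is the last slot of agent $i$ in $f^-$. For $x\in X(f)$, telescoping gives $\sum_{e\in x}\rho(e)<\rho(f)$. By induction on (1), $D^{\rho(f)}w(f)$ is an integer and $0\le w(f)\le H^{\rho(f)}$. Each table entry is a sum of at most $H$ products of at most $N$ weights, so it also has polynomial length.

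The algorithm stores one branch of the tree, the window, and polynomially many such numbers. It runs in nondeterministic polynomial space, which equals PSPACE (Savitch, 1970). □

This completes the proof of Theorem 1.

## 6. Pairwise Communication

When every group is a pair, the architecture is a graph, and the classification can be read from its subgraphs.

**Corollary 1.** *Let $\mathcal G$ consist of the edges of a fixed graph, with or without a broadcast group containing all agents. If the graph has maximum degree at most one, $\mathrm{Plan}(\mathcal G)$ is NP-complete. It is NEXP-complete if the graph contains, not necessarily as an induced subgraph, one of the following:*

- *a cycle of length five;*
- *the complete bipartite graph $K_{2,3}$;*
- *two vertex-disjoint three-vertex paths in the same connected component.*

*Otherwise it is PSPACE-complete.*

**Proof.** The broadcast group overlaps nothing, so it can be ignored. Two edges overlap exactly when they share one endpoint. This settles the laminar case.

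A bridge is a pair of disjoint three-vertex paths joined by an edge. Suppose that one component contains two disjoint three-vertex paths, and take such a pair at minimum distance. If the distance exceeds one, let $uv$ be the first edge of a shortest connection, with $u$ on the first path. Replace that path by $u$, $v$ and a neighbor of $u$ on the old path. The new pair is disjoint and closer, a contradiction. So the component contains a bridge.

A ring of five edges is a five-cycle, traversed in the order $h_0,h_2,h_4,h_1,h_3$, and every five-cycle gives such a ring.

In a longer ring, write $h_0=\{p,q\}$ and $h_1=\{r,s\}$. The edges $h_2,\dots,h_{k-2}$ all intersect $h_0$, and consecutive ones are disjoint. After renaming, they contain $p,q,p,\dots$ in turn. Similarly, $h_3,\dots,h_{k-1}$ contain $r,s,r,\dots$ in turn. So $h_3=\{q,r\}$ and $h_4=\{p,s\}$.

If $k\ge7$, then $h_5=h_3$, which is impossible. If $k=6$, then $h_2=\{p,u\}$ and $h_5=\{r,u\}$ for a fifth vertex $u$. These six edges form $K_{2,3}$, and conversely they form a ring in this order. □

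Suppose finally that every subset of at least two agents may meet. A bridge needs six agents. With at most four agents, every group of a ring would be a pair, and we have just seen that a ring of pairs needs five agents. So this architecture has the same complexity as the complete graph.

## 7. Discussion

Table 1 lists the results for some common architectures.

| Architecture | NP-complete | PSPACE-complete | NEXP-complete |
|---|---|---|---|
| Broadcast, or any hierarchy of teams | all $n\ge2$ | – | – |
| Star | $n=2$ | $n\ge3$ | – |
| Line | $n=2$ | $n=3,4,5$ | $n\ge6$ |
| Cycle | – | $n=3,4$ | $n\ge5$ |
| All pairs, or all subsets | $n=2$ | $n=3,4$ | $n\ge5$ |

*Table 1: Exact finite-horizon planning for a fixed number $n$ of agents with independent transitions.*

For exact planning, these results answer the question with which Goldman and Zilberstein (2008) close. Their decomposition extends beyond broadcast, with polynomial size and no loss of value, precisely when the available groups form a hierarchy. This statement needs no complexity assumption. Outside hierarchies, the number of links is a poor guide to difficulty. A star of any fixed size stays in PSPACE, while five agents on a cycle are as hard to plan for as a general Dec-MDP. Adding a paid broadcast channel changes none of the three classes.

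The classification has limits. The degrees of the polynomials depend on the architecture, and the sweep algorithm saves space without being fast. The reductions of Section 4 use rare runs and exponentially large penalties, so they do not determine the complexity of additive approximation with bounded rewards. We have also assumed that a meeting may convey everything its members know. Laminar architectures do not need this, but the classification for overlapping groups with messages of bounded length remains open.
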